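# Beyond Supplied Groups: Sharp Retrieval Limits for Attention with Unlabeled Correlated Distractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster structure can reach an attention head in two ways: through labels that name the clusters, or through the geometry of the keys. In Park's retrieval model, with $e^{\alpha_1d}$ Gaussian clusters of about $e^{\alpha_2d}$ keys and correlation $\rho$, labels reduce the required signal to $\sqrt{2\rho\alpha_1}$. Taking the cluster sizes to be Poisson, we study what geometry alone permits when arbitrary computation on the keys is allowed.

Our first result is an explicit lower bound on the signal needed by any label-free method. It grows like $\sqrt{2(1-\rho)\alpha_2}$, so the cost of multiplicity cannot be removed without labels. For each $\rho$, the bound is the exact threshold outside a bounded set of pairs $(\alpha_1,\alpha_2)$. It is attained by softmax attention with a query-independent mask built from neighbor counts.

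Our second result decides, for all parameters, whether any label-free method has a lower threshold than ordinary attention. Ordinary attention is optimal exactly when the clusters of the highest-scoring distractors are too crowded or are statistically invisible. In particular, there is an open region where the cluster centers would help but the keys do not.

## 1. Introduction

Park [8] compares three ways to retrieve a planted item among correlated distractors: ordinary attention, division by the cluster size, and averaging of the scores within each cluster. The last two have thresholds that do not depend on the number of tokens per cluster. Both use a supplied partition, and [8] leaves unknown groups aside.

The keys in that model carry information about the partition. One might therefore hope to recover the same improvement by clustering them, or by some better preprocessing. We bound all such procedures at once and construct masks that meet the bounds.

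Theorem 1 gives a signal level $s_0$ below which every method fails, even if it knows the cluster centers. Theorem 3 attains $s_0$ from the keys alone, under a condition on cluster size whose exponent is sharp up to a universal additive constant. Theorem 5 characterizes the parameters for which ordinary attention cannot be improved.

**Relation to prior work.** The model and its three benchmark thresholds come from [8]. The closest work on unknown groups is by Romanov, Bendory and Ordentlich [10]. They show that learning random spherical centers becomes harder than learning with labels at the Gaussian channel capacity. Their loss averages over centers, whereas retrieval is decided by exponentially rare clusters and keys, and its transitions occur elsewhere. We borrow their idea of testing all candidate centers in a net.

Anantharam and Baccelli [1] use Palm calculus to obtain error exponents for decoding a displaced point when the parent points are known. Biroli and Mézard [2] analyze kernel density estimators as random energy models; see also [7]. Our Lemma 8 is a quantitative, one-sided Gaussian case of their calculation. Our count test exploits a phenomenon they describe: extreme points can dominate the fluctuations of a kernel sum without dominating its mean. The truncated Hellinger bound follows a standard approach to sparse mixture detection [3]. Recent work on Bayes-optimal softmax heads [11], attention on Gaussian mixtures [5], and hierarchical memories [4] concerns other tasks. We know of no earlier label-free threshold for this retrieval model.

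## 2. Model and normalization

Fix $\alpha_1,\alpha_2>0$ and $0<\rho<1$, and put

$$
\alpha=\alpha_1+\alpha_2,\quad \sigma^2=1-\rho,\quad C=-\tfrac12\log(1-\rho),
$$
$$
M=\lceil e^{\alpha_1d}\rceil,\quad m=\lceil e^{\alpha_2d}\rceil,\quad N=Mm.
$$

We use the normalized inner product $\langle x,y\rangle=x^\top y/d$ and its norm $|x|$. The query $q$ is deterministic, with $|q|=1$.

The centers $c_1,\dots,c_M$ are independent $N(0,\rho I_d)$ vectors. Cluster $a$ contains an independent Poisson$(m)$ number of independent $N(c_a,\sigma^2I_d)$ keys. Let $\mathcal D$ be the set of all these distractors. The planted key is independent of them:

$$k_*\sim N(sq,I_d),\qquad s\ge0.$$

Thus $q^\top k_*/d\to s$ in probability, as [8] requires. Given its score, the planted key has the same law as a distractor with that score.

This is the key model of [8], except that cluster sizes are Poisson rather than exactly $m$. With probability tending to one they all lie in $[m/2,2m]$. The proofs of [8, Theorems 1, 3 and 5] use only the exponential rate of the sizes, so their thresholds are unchanged. At the best temperature, averaging needs signal $\sqrt{2\rho\alpha_1}$, count correction needs $\sqrt{2\alpha_1}$, and ordinary attention needs

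$$
v=\begin{cases}\sqrt{2\alpha},&\rho\alpha\le\alpha_1,\\ \sqrt{2\rho\alpha_1}+\sqrt{2(1-\rho)\alpha_2},&\rho\alpha>\alpha_1.\end{cases}
$$

A *selector* is any randomized rule that sees $q$, all parameters including $s$, and the unordered set $\mathcal D\cup\{k_*\}$, and returns one key. It *fails* if it returns $k_*$ with probability tending to zero. Any attention weights define a selector by sampling, with the weight of a merged group shared among its members. If every selector fails, the planted mass $A_*$ therefore tends to zero in probability under every label-free method.

*Masked attention* deletes some keys and applies ordinary softmax, with weights $e^{\beta q^\top k}$, to the rest. The mask may use the keys and the parameters, but not $q$. It *retrieves* if $A_*\to1$ in probability.

## 3. Multiplicity cannot be corrected without labels

Define

$$J(u,b)=\tfrac12\left[u-1-\log u+b(1-u)^2\right].$$

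For $s\ge0$, let $w_s\in(0,1)$ be the unique solution of $J(w_s,(1+s^2)/\rho)=\alpha_1$. Set

$$\delta(s)=\rho w_s+(1+s^2)w_s^2,\qquad \Delta=\sigma^2(1+2C+2\alpha_2).$$

Here $\delta(s)$ is the typical squared distance from the planted key to the nearest center. It is continuous, strictly increasing and unbounded. A center within squared distance $\Delta$ of $k_*$ explains that key better than the planted law does. Define

$$
s_0=\begin{cases}\sqrt{2\alpha},&\alpha_1\ge C+\rho\alpha,\\ \min\{s\ge0:\delta(s)\ge\Delta\},&\alpha_1<C+\rho\alpha.\end{cases}\tag{1}
$$

In the second case $s_0<\sqrt{2\alpha}$, as shown in Appendix A.

**Theorem 1 (Lower bound for all methods).** *If $0\le s<s_0$, every selector fails, even if it is also given $c_1,\dots,c_M$.*

*Proof idea; complete proof in Appendix A.* Below $s_0$, the intensity of the distractors at $k_*$ is exponentially larger than the planted density. A selector that often chose such a point would have to choose more than one distractor on average. ∎

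**Corollary 2 (The value of the partition).** *If $\alpha_1\ge C/(1-\rho^2)$, then $s_0>\sqrt{2\rho\alpha_1}$. If $\alpha_1\ge C/(1-\rho)$, then $s_0>\sqrt{2\alpha_1}$. For all parameters,*

$$s_0^2\ge2(1-\rho)\alpha_2-2\rho.$$

*Hence $s_0/v\to1$ as $\alpha_2\to\infty$ with $\alpha_1$ and $\rho$ fixed.*

Larger clusters make the centers easier to learn. They also produce more outliers, which knowledge of the centers does not separate from the target.

## 4. Neighbor counts attain the lower bound

**Theorem 3 (Exact label-free threshold).** *Suppose that at least one of the following holds:*

$$
\alpha_2\ge C+\tfrac12+\log\tfrac43,\qquad \alpha_1\le C-\tfrac\rho2,\qquad \alpha_1\ge C+\rho\alpha.\tag{2}
$$

*Then, for every $s>s_0$, masked attention with $\beta=s$ retrieves. If the mask may use the centers, this holds for all parameters.*

For fixed $\rho$, the pairs $(\alpha_1,\alpha_2)$ that violate all three conditions form a bounded set.

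*Proof idea; complete proof in Appendix B.* Among keys of about the planted norm, we delete those within squared distance $\Delta$ of a center. Under the first condition, one neighbor count per key suffices to decide this. After a deterministic background is subtracted, the contribution of one nearby cluster exceeds the fluctuations of all the others. ∎

The exact threshold can lie on either side of the thresholds in [8].

- At $(\alpha_1,\alpha_2,\rho)=(1,\frac14,\frac12)$, averaging needs signal $1$ and count correction needs $\sqrt2$. The label-free threshold is $s_0=v=\sqrt{5/2}$.
- At the parameters $(0.08,0.12,0.65)$ simulated in [8], the second condition in (2) holds. Also $J(0.7,1/0.65)>0.09$, so $\delta(0)>0.94>\Delta$ and $s_0=0$.

**Hidden-singleton variant.** In the second example, geometry reveals that the target is a singleton. Following [8], we can remove this shortcut by adding independent $N(0,I_d)$ distractors. We take their number to be Poisson with mean $e^{a_0d}$, where $0<a_0<\alpha_1$.

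**Corollary 4 (Hidden singletons).** *In this augmented model, Theorems 1 and 3 hold with $\max\{s_0,\sqrt{2a_0}\}$ in place of $s_0$.*

## 5. When is ordinary attention optimal?

Define

$$
\psi_r(t)=tC-\tfrac12\log(1+\rho t)+\frac{\rho r\,t(1+t)}{2(1+\rho t)},\qquad
H=\min_{0\le t\le1}\{\alpha_2-t\alpha_1+\psi_{1+2\rho\alpha}(t)\}.
$$

The exponent $H$ measures how visible the cluster of a highest-scoring distractor is against the other keys.

**Theorem 5 (Optimality of ordinary attention).**

1. *If $\alpha_1\ge C+\rho\alpha$ or $H\le0$, then $v=\sqrt{2\alpha}$, and every selector fails for every $0\le s<v$.*
2. *Otherwise, there is $\varepsilon>0$ such that, for every $s>v-\varepsilon$, masked attention retrieves at some fixed $\beta$.*

*Proof idea; complete proof in Appendices C and D.* When $H\le0$, removing the entire cluster of a high-scoring distractor changes the law of the other keys negligibly. That distractor then looks like a planted singleton. In the second case, two ball counts along the ray through a candidate center certify that a true center is nearby. This removes all the highest-scoring distractors and spares the target. ∎

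**Corollary 6 (A size condition is necessary).** *In each of the following cases $s_0<v$, but every selector without the centers fails for all $s<v$:*

1. *$C/(1-\rho^2)<\alpha_1<C/(1-\rho)$, and $\alpha_2$ is sufficiently small;*
2. *$\alpha_2\le C-\frac12$, and $\alpha_1$ is slightly below $(C+\rho\alpha_2)/(1-\rho)$.*

Thus $s_0$ is the label-free threshold for every $\alpha_1$ when $\alpha_2\ge C+0.79$, and this is false when $\alpha_2\le C-0.5$.

## 6. Scope and limitations

If (2) fails and $H>0$, we prove only failure below $s_0$ and success above $v-\varepsilon$. The exact threshold in this bounded region remains open. We do not treat signals exactly at a threshold.

The lower bounds use the randomness of the cluster sizes. Exactly equal, known sizes impose a counting constraint that a selector might exploit, and we do not claim the bounds for that variant. The masks use the model parameters, and some scan a large net of locations. The results are information-theoretic and make no claim about learned keys.

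## Appendix A. The general lower bound: complete proofs

Write $U\doteq V$ if $\log(U/V)=o(d)$. Write $U\ll V$ if $U\le e^{-\epsilon d}V$ for some fixed $\epsilon>0$ and all large $d$. An event has *overwhelming probability* if its complement has probability at most $\exp(-e^{\epsilon d})$ for some fixed $\epsilon>0$ and all large $d$. A *fresh center* is an independent $N(0,\rho I_d)$ vector. Bounded sets are bounded in $|\cdot|$, uniformly in $d$.

Let $\gamma$, $\pi$ and $P_c$ be the densities of $N(0,I_d)$, $N(sq,I_d)$ and $N(c,\sigma^2I_d)$. Given the centers, $\mathcal D$ is a Poisson process with intensity $\Lambda=m\sum_aP_{c_a}$. Put $L(c,y)=P_c(y)/\gamma(y)$, so that

$$\frac1d\log L(c,y)=C+\frac{|y|^2}2-\frac{|c-y|^2}{2\sigma^2}.\tag{3}$$

### A.1. Gaussian balls

**Lemma 7 (Ball probabilities).** *Let $\xi\sim N(0,I_d)$ and $|p|^2=b$. For $\theta>-1$,*

$$\mathbb E e^{-\theta d|\xi-p|^2/2}=\exp\left\{-\frac d2\left[\log(1+\theta)+\frac{\theta b}{1+\theta}\right]\right\}.\tag{4}$$

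*For $0<u\le1$,*

$$\mathbb P\{|\xi-p|^2\le u+bu^2\}\doteq e^{-dJ(u,b)},$$

*uniformly on compact sets of $(u,b)$. For $u\ge1$, the event $|\xi-p|^2\ge u+bu^2$ has probability at most $e^{-dJ(u,b)}$.*

*Proof.* Equation (4) is a Gaussian integral. Markov's inequality with $\theta=1/u-1$ gives both upper bounds. For the lower bound, tilt with $\theta=1/u'-1$, where $u'<u$. Under the tilted law, $\xi-p\sim N(-u'p,u'I_d)$. Its squared norm has mean $u'+bu'^2$ and variance $O(1/d)$. The original probability is therefore at least $e^{-dJ(u',b)-o(d)}$. Let $u'\uparrow u$. ∎

Let $|y|^2=Y$, and define

$$x_Y(w)=\rho w+Yw^2,\qquad E_Y(w)=J(w/\sigma^2,\sigma^2Y/\rho).$$

For a fresh center $c$ and $w\le1$, Lemma 7 gives

$$\mathbb P\{|c-y|^2\le x_Y(w)\}\doteq e^{-dJ(w,Y/\rho)}.\tag{5}$$

If instead $y$ is a key drawn from $P_c$, then $c\mid y\sim N(\rho y,\rho\sigma^2I_d)$. For $w\ge\sigma^2$ this gives

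$$\mathbb P\{|c-y|^2\ge x_Y(w)\mid y\}\le e^{-dE_Y(w)}.\tag{6}$$

Direct expansion shows that

$$
J(w,Y/\rho)-E_Y(w)=C+\frac Y2-\frac{x_Y(w)}{2\sigma^2},\qquad
J(\sigma^2,Y/\rho)=\kappa(Y):=C+\frac\rho2(Y-1).\tag{7}
$$

For $Y=1+s^2$, the first identity becomes

$$E_Y(w)-\Big(\alpha-\frac{s^2}2\Big)=J(w,Y/\rho)-\alpha_1+\frac{x_Y(w)-\Delta}{2\sigma^2}.\tag{8}$$

The second case of (1) is equivalent to $\sigma^2\alpha<C+\alpha_2$. In that case

$$x_{1+s^2}(\sigma^2)=\sigma^2(1+\sigma^2s^2)<\Delta\qquad\text{for }s^2\le2\alpha.\tag{9}$$

In the same case, at $s^2=2\alpha$ we have $\kappa(1+s^2)>\alpha_1$, so $w_s>\sigma^2$. Then (8) gives $\delta(s)>\Delta$, and hence $s_0<\sqrt{2\alpha}$.

### A.2. Intensity and selection

**Lemma 8 (Lower bound on the intensity).** *Fix $\eta>0$. Uniformly over bounded $Y=|y|^2$ and $w\in[\sigma^2,1]$ with $J(w,Y/\rho)\le\alpha_1-\eta$, the inequality*

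$$\Lambda(y)\ge N\gamma(y)e^{-d(E_Y(w)+\eta)}$$

*holds with overwhelming probability. The same is true if one center is omitted.*

*Proof.* By (5), the number of centers within squared distance $x_Y(w)$ of $y$ is binomial with mean $e^{d(\alpha_1-J(w,Y/\rho)+o(1))}\gg1$. By a Chernoff bound, it exceeds half its mean with overwhelming probability. By (3) and (7), each such center contributes at least $m\gamma(y)e^{d(J(w,Y/\rho)-E_Y(w))}$. ∎

For a selector, let $\phi(y,\mathcal D)$ be the probability that it returns $y$ on input $\mathcal D\cup\{y\}$. The Mecke formula [6, Theorem 4.1] states that a Poisson process with intensity $\Lambda$ satisfies

$$\mathbb E\sum_{y\in\mathcal D}f(y,\mathcal D\setminus\{y\})=\mathbb E\int f(y,\mathcal D)\Lambda(y)\,dy\qquad(f\ge0).$$

For $f=\phi$, the sum on the left is at most one. Applying the formula conditionally on the centers gives

$$\mathbb E\int\phi(y,\mathcal D)\Lambda(y)\,dy\le1,\tag{10}$$

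even when $\phi$ depends on the centers.

*Proof of Theorem 1.* The success probability is $\mathbb E\int\phi(y,\mathcal D)\pi(y)\,dy$. By (10), it is at most

$$e^{-\eta d}+\mathbb P\{\Lambda(k_*)<e^{\eta d}\pi(k_*)\}.\tag{11}$$

In probability, $|k_*|^2\to Y=1+s^2$ and $d^{-1}\log(\pi/\gamma)(k_*)\to s^2/2$. By Lemma 8, (11) tends to zero for small $\eta$ provided some $w\in[\sigma^2,1]$ satisfies

$$J(w,Y/\rho)<\alpha_1,\qquad E_Y(w)<\alpha-s^2/2.$$

If $\kappa(Y)<\alpha_1$, take $w=\sigma^2$ and use $s<s_0\le\sqrt{2\alpha}$. Otherwise we are in the second case of (1), with $w_s\ge\sigma^2$ and $\delta(s)<\Delta$. By (8), any $w$ slightly larger than $w_s$ works. ∎

*Proof of Corollary 2.* Suppose $s^2<2\alpha$ and $\kappa(1+s^2)\le\alpha_1$. Then $s<s_0$: this is immediate in the first case of (1), and follows from $w_s\le\sigma^2$ and (9) in the second. Taking $s^2=2\rho\alpha_1$ and $s^2=2\alpha_1$ proves the first two claims.

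The displayed bound is also immediate in the first case of (1). In the second, it follows from $\Delta\le\delta(s_0)\le\rho+1+s_0^2$. Finally, $s_0\le v$ by Theorem 1, and $v^2\sim2(1-\rho)\alpha_2$. ∎

## Appendix B. Neighbor counts: complete proofs

### B.1. Testing the distance to the nearest center

Fix $u\in(0,1)$ and a level $b_0>0$. Put $R=u+b_0u^2$ and

$$B(p)=\{k:|k-p|^2\le\sigma^2R\},\qquad b(p)=\min_a|c_a-p|^2/\sigma^2.$$

A cluster whose center satisfies $|c-p|^2=\sigma^2b$ places a Poisson number of keys in $B(p)$. Its mean $\mu(b)$ is decreasing in $b$. By Lemma 7,

$$\Theta:=\mu(b_0)\doteq e^{d(\alpha_2-J(u,b_0))}.$$

Along the curve $u+bu^2=R$, we have $dJ/db=(1-u)/2>0$. Hence, for $0<\eta\le b_0$,

$$\mu(b_0+\eta)\ll\Theta\ll\mu(b_0-\eta).\tag{12}$$

For a fresh center $c$, let $\mu_p=\mu(|c-p|^2/\sigma^2)$ and $\bar\mu_p=\min\{\mu_p,\Theta\}$. Call $(u,b_0)$ *admissible* on a bounded set $\mathcal P$ if, uniformly for $p\in\mathcal P$,

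$$1\ll\Theta,\qquad M\mathbb E\bar\mu_p\ll\Theta^2,\qquad M\mathbb E\bar\mu_p^2\ll\Theta^2.\tag{13}$$

A sufficient condition is

$$1\ll\Theta,\qquad M\mathbb E\mu_p=N\gamma(B(p))\ll\Theta.\tag{14}$$

The last condition in (13) implies

$$M\,\mathbb P\{|c-p|^2\le\sigma^2b_0\}\ll1.\tag{15}$$

**Lemma 9 (Uniform count test).** *Let $(u,b_0)$ be admissible on $\mathcal P$, and fix an accuracy $0<\eta\le b_0$. There is a rule, using only the keys, that labels each $p\in\mathcal P$ near or far, with the following property. With probability tending to one, all $p$ with $b(p)\le b_0-\eta$ are labeled near, and all $p$ with $b(p)\ge b_0+\eta$ are labeled far.*

*Proof.* First fix $p$. Put $b_a=|c_a-p|^2/\sigma^2$ and

$$W=\sum_a\mu(b_a)\mathbf 1\{b_a\ge b_0+\eta/2\}.$$

Label $p$ near if $B(p)$ contains more than $\mathbb EW+\Theta$ keys.

The summands of $W$ are independent and bounded by $\mu(b_0+\eta/2)\ll\Theta$. Their total variance is $\ll\Theta^2$. Bernstein's inequality gives $|W-\mathbb EW|\le\Theta/4$ with overwhelming probability, and then $W\ll\Theta^2$. Given the centers, the clusters in this sum place a Poisson$(W)$ number of keys in $B(p)$. By the Poisson tail bound, this number is within $\Theta/2$ of $\mathbb EW$ with overwhelming probability.

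If $b(p)\ge b_0+\eta/2$, the only other key that can be counted is $k_*$, so $p$ is labeled far. If $b(p)\le b_0-\eta/2$, another cluster contributes a Poisson count with mean $\gg\Theta$, by (12). That count exceeds $2\Theta$ with overwhelming probability, so $p$ is labeled near.

Apply this test on a $1/d$-net of $\mathcal P$ with $e^{O(d\log d)}$ points, and take a union bound. Give every other point the label of a nearest net point. Since $\sqrt{b(p)}$ is $1/\sigma$-Lipschitz, the claim follows for large $d$. ∎

### B.2. The mask

*Proof of Theorem 3.* At $\beta=s$, the planted weight is $e^{s^2d+o_{\mathbb P}(d)}$. The expected total distractor weight is $Ne^{s^2d/2}$, so no mask is needed if $s>\sqrt{2\alpha}$. This covers the third condition in (2).

Now assume $s_0<s\le\sqrt{2\alpha}$. Put $Y=1+s^2$, and define $w>0$ by $x_Y(w)=\Delta$. By (9) and $\delta(s)>\Delta$, we have $\sigma^2<w<w_s$. Together with (8), this gives

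$$J(w,Y/\rho)>\alpha_1,\qquad E_Y(w)>\alpha-s^2/2.\tag{16}$$

For small $\eta>0$, let $\mathcal S=\{y:Y-\eta\le|y|^2\le Y+\eta\}$. It suffices to build a mask that, with probability tending to one:

- deletes all keys outside $\mathcal S$;
- deletes all keys within squared distance $\Delta-\eta$ of a center;
- keeps all keys in $\mathcal S$ whose squared distance to every center is at least $\Delta+\eta$.

Indeed, by (5), (16) and a union bound, such a mask keeps $k_*$ with probability tending to one. Every surviving distractor lies in $\mathcal S$ and is at squared distance at least $\Delta-\eta$ from its own center. By (6), the expected total weight of all distractors with these two properties is at most

$$Ne^{s^2d/2}e^{-d(E_Y(w)-O(\eta))}\ll e^{s^2d}.$$

Markov's inequality gives $A_*\to1$. With known centers the mask is immediate. It remains to build it under each of the first two conditions in (2).

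*Large clusters.* Take $u=\frac12$ and $b_0=\Delta/\sigma^2=1+2C+2\alpha_2$. Put $\tau=\alpha_2+\frac12-\frac12\log3$. The first condition in (2) gives

$$\lim_{d\to\infty}\frac1d\log\Theta^2=2\alpha_2+\frac12-\log2-\frac{b_0}4\ge\tau>0.\tag{17}$$

Let $|p|^2=Y$. For a fresh center $c$, put $b=|c-p|^2/\sigma^2$ and $h=e^{-d(b-b_0)_+/2}$. Since $\bar\mu_p=\mu(\max\{b,b_0\})$, Markov's inequality and (4), with $\theta=1$ and $\theta=2$ respectively, give

$$\bar\mu_p^2\le\Theta^2e^{o(d)}h,\qquad \bar\mu_p\le e^{d(\tau-b_0/12+o(1))}h^{2/3}.\tag{18}$$

Set $\theta_0=1/w-1$, so that $0<\theta_0<\rho/\sigma^2$. Then $h\le\exp\{-\theta_0d(|c-p|^2-\Delta)/(2\rho)\}$. By (4), $\mathbb Eh^j\le e^{d\chi(j\theta_0)}$ for every real $j>0$, where

$$\chi(\theta)=\frac12\left[\frac{\theta\Delta}\rho-\log(1+\theta)-\frac{\theta Y}{\rho(1+\theta)}\right].$$

By (16), $\chi(\theta_0)=-J(w,Y/\rho)<-\alpha_1$. For $0<\theta\le\theta_0$ we have $1/(1+\theta)\le w\theta_0/\theta$, and therefore

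$$2\rho\chi'(\theta)=\Delta-x_Y\Big(\frac1{1+\theta}\Big)\ge\Delta\Big(1-\frac{\theta_0^2}{\theta^2}\Big).$$

Integrating from $2\theta_0/3$ to $\theta_0$ yields

$$\chi(2\theta_0/3)\le\chi(\theta_0)+\frac{\Delta\theta_0}{12\rho}<-\alpha_1+\frac{b_0}{12}.$$

With (17) and (18), these bounds prove (13). The inequalities for $\chi$ are strict and continuous in $|p|^2$, so admissibility holds on $\mathcal S$ for small $\eta$. Apply Lemma 9, and keep the keys in $\mathcal S$ that are labeled far.

*Few clusters.* Assume $\alpha_1\le C-\rho/2$, and choose $u<1$ with $J(u,0)<\alpha_2$. For small $b_0$ and every $p$,

$$\gamma(B(p))\le\gamma(B(0))\doteq e^{-dJ(\sigma^2R,0)}.$$

As $b_0\downarrow0$,

$$J(\sigma^2R,0)-J(u,b_0)\longrightarrow C-\rho u/2>\alpha_1.$$

Hence (14) holds for all small $b_0$. Apply Lemma 9 with accuracy $b_0$ on the ball of radius $\sqrt{Y+\eta}+\sqrt\Delta$ about the origin. Every center in this ball is labeled near, and every near point is within $\sigma\sqrt{2b_0}$ of a center. Keep a key in $\mathcal S$ unless some near point is within $\sqrt\Delta$ of it. For $b_0$ small relative to $\eta$, this mask has the three required properties. ∎

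*Proof of Corollary 4.* The intensity becomes $\Lambda+e^{a_0d}\gamma$. Bound (11) therefore gives failure below both $s_0$ and $\sqrt{2a_0}$.

For $s>\sqrt{2a_0}$, the expected total weight of the singletons is $e^{d(a_0+s^2/2)}\ll e^{s^2d}$. They also leave Lemma 9 intact. Since $\mu_p/m\le\bar\mu_p/\Theta$, their count in $B(p)$ is Poisson with mean at most $M\mathbb E\bar\mu_p/\Theta\ll\Theta$. It is below $\Theta/4$ with overwhelming probability. ∎

## Appendix C. Invisible clusters

Let $|c|^2=\rho r$. Completing the square in (3) gives

$$\frac1d\log L(c,y)=C+\frac r2-\frac\rho{2\sigma^2}\,|y-c/\rho|^2.\tag{19}$$

By (4),

$$\int P_c(y)L(c,y)^t\,dy=e^{d\psi_r(t)}\qquad(t\ge0).\tag{20}$$

Similarly, for $0\le t\le1$, we have $\int P_c(y)e^{td\kappa(|y|^2)}dy=e^{d\tilde\psi_r(t)}$, where

$$\tilde\psi_r(t)=tC-\frac{\rho t}2-\frac12\log(1-\rho t\sigma^2)+\frac{\rho^2tr}{2(1-\rho t\sigma^2)}.$$

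The next comparison controls the region that Lemma 8 does not cover.

**Lemma 10 (Radial comparison).** *If $r\ge1$ and $0\le t\le1$, then $\tilde\psi_r(t)\le\psi_r(t)$.*

*Proof.* Put $a=\rho t$, so that $a\sigma^2\le\frac14$. The coefficients of $r/2$ satisfy

$$\frac{a\rho}{1-a\sigma^2}\le a\le\frac{a(1+t)}{1+a}.$$

It is therefore enough to take $r=1$. Using $-\log(1-x)\le x/(1-x)$,

$$2(\tilde\psi_1(t)-tC)\le\frac{a^2\sigma^2}{1-a\sigma^2}\le\frac43a^2\sigma^2.$$

Using $a-\log(1+a)\ge a^2/(2(1+a))$ and then Cauchy–Schwarz,

$$2(\psi_1(t)-tC)\ge\frac{a^2\sigma^2}{1+a}\Big(\frac1{2\sigma^2}+\frac1\rho\Big)\ge\frac{(1+2^{-1/2})^2}2\,a^2\sigma^2\ge\frac43a^2\sigma^2.\qquad∎$$

*Proof of Theorem 5(1).* We prove failure for every $s<\sqrt{2\alpha}$. Since $v\le\sqrt{2\alpha}$ and ordinary attention retrieves above $v$, this also gives $v=\sqrt{2\alpha}$. Theorem 1 covers the case $\alpha_1\ge C+\rho\alpha$, so assume $H\le0$.

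The minimum defining $H$ is attained at some $t>0$, and $\psi_r(t)$ is strictly increasing in $r$. By Lemma 10 and continuity, there is $\eta>0$ such that

$$\alpha_2-t\alpha_1+\max\{\psi_r(t),\tilde\psi_r(t)\}\le-2\eta\tag{21}$$

for all $r$ in a neighborhood $U$ of $\{1,\,1+\rho s^2\}$.

*Removing one cluster.* Let $\mathcal D'$ consist of clusters $2,\dots,M$, with conditional intensity $\Lambda'$. Finite Poisson processes with intensities $f_1,f_2$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt{f_1}-\sqrt{f_2})^2\}$ [9, Chapter 3]. Their squared total variation distance is thus at most $\int(\sqrt{f_1}-\sqrt{f_2})^2$. Conditioning on the other centers and using Jensen's inequality, we obtain

$$\mathrm{TV}^2\big(\mathrm{Law}(\mathcal D\mid c_1=c),\mathrm{Law}(\mathcal D')\big)\le\mathbb E\int mP_c\min\Big\{1,\frac{mP_c}{\Lambda'}\Big\}\,dy.$$

Let $|c|^2=\rho r$ with $r\in U$, and split the right side into three parts.

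- The region $\kappa(|y|^2)>\alpha_1-\eta$ contributes at most $m\,e^{d(\tilde\psi_r(t)-t\alpha_1+t\eta)}$, by Markov's inequality.
- At any other $y$, Lemma 8 with $w=\sigma^2$ gives $\Lambda'(y)\ge N\gamma(y)e^{-\eta d}$ with overwhelming probability. The exceptional events contribute $o(1)$.
- On the remainder, use $\min\{1,x\}\le x^t$ and (20). The contribution is at most $m\,e^{d(\psi_r(t)-t\alpha_1+t\eta)}$.

By (21), the total variation distance tends to zero, uniformly for $r\in U$.

*Applying the selection bound.* Let $\varphi(y)=\mathbb E\phi(y,\mathcal D')$. Since $|c_1|^2/\rho\to1$ in probability, the selector succeeds with probability $\mathbb E\varphi(k_*)+o(1)$.

By symmetry among clusters, (10) reads $N\,\mathbb E\phi(y,\mathcal D)\le1$, where $y$ is an additional draw from $P_{c_1}$. Change the marginal law of $y$ from $\gamma$ to $\pi$, keeping the conditional law of $(c_1,\mathcal D)$ given $y$. Call the new law $\mathbb Q$. Then

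$$\mathbb E_{\mathbb Q}\left[\frac{N\gamma(y)}{\pi(y)}\,\phi(y,\mathcal D)\right]\le1.$$

The ratio tends to infinity in $\mathbb Q$-probability because $s^2<2\alpha$. Hence $\mathbb E_{\mathbb Q}\phi\to0$.

Under $\mathbb Q$, we have $c_1\sim N(\rho sq,\rho I_d)$, so $|c_1|^2/\rho\to1+\rho s^2$. Given $c_1$, the set $\mathcal D$ is independent of $y$ and has its original conditional law. The total variation estimate therefore gives $\mathbb E_{\mathbb Q}\phi=\mathbb E\varphi(k_*)+o(1)$. Thus the success probability tends to zero. ∎

*Proof of Corollary 6.* In both cases $\alpha_1<C+\rho\alpha$, so $s_0<\sqrt{2\alpha}$. It suffices to show that $H<0$.

In the first case, set $\alpha_2=0$. The function minimized in $H$ then vanishes at $t=0$ and has derivative $C-(1-\rho^2)\alpha_1<0$ there. By continuity, $H<0$ for small $\alpha_2$.

In the second case, take $t=1$ on the boundary $\alpha_1=C+\rho\alpha$. There,

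$$(1+\rho)H\le\alpha_2-C+\sigma^2C+\rho-\frac{1+\rho}2\log(1+\rho).$$

We have $\sigma^2C\le1/(2e)$, and the sum of the last two terms increases to $1-\log2$ as $\rho\uparrow1$. Since $1/(2e)+1-\log2<\frac12$, it follows that $H<0$ on and near this boundary. ∎

## Appendix D. Improving on ordinary attention

Throughout this appendix, $\alpha_1<C+\rho\alpha$ and $H>0$. Put

$$g=\sqrt{2\min\{\rho\alpha,\alpha_1\}},\qquad r=1+g^2,\qquad G=\sigma^2r/\rho,\qquad \psi=\psi_r.$$

Then

$$v=\sqrt\rho\,g+\sigma\sqrt{2\alpha-g^2},\qquad g\le\sqrt\rho\,v,\qquad \alpha_1<C+g^2/2.\tag{22}$$

### D.1. An admissible test exists

**Lemma 11 (Testing extreme centers).** *There is $u\in(0,1)$ such that (13) holds uniformly for $(|p|^2,b_0)$ in a neighborhood of $(r/\rho,G)$.*

*Proof.* First take $|p|^2=r/\rho$ and $b_0=G$. Put $c=\rho p$ and $u=1/(1+\rho t)$ with $t>0$. Differentiation gives

$$\psi'(t)=C+\frac r2-\frac\rho2(u+Gu^2),\qquad D(t):=t\psi'(t)-\psi(t)=J(u,G).$$

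By (19), $B(p)=\{y:L(c,y)\ge e^{d\psi'(t)}\}$. Also $\Theta\doteq e^{d(\alpha_2-D(t))}$. Markov's inequality for $L^{1+t}$ and (20) give

$$M\mathbb E\mu_p\le\Theta\,e^{d(\alpha_1-\psi'(t)+o(1))}.\tag{23}$$

So (14) holds whenever

$$D(t)<\alpha_2\quad\text{and}\quad\psi'(t)>\alpha_1.\tag{24}$$

Since $\rho(1+G)>1$, there is $t_1>0$ at which $\rho(u+Gu^2)=1$. Then $\psi'(t_1)=C+g^2/2>\alpha_1$, and substitution gives

$$2D(t_1)=\frac{\sigma^2g^2}\rho-2t_1+\log(1+\rho t_1)<\frac{\sigma^2g^2}\rho-t_1.$$

*Case 1: $\rho\alpha>\alpha_1$.* Here $\sigma^2g^2/\rho<2\alpha_2$, so $t_1$ satisfies (24).

In the remaining cases $r=1+2\rho\alpha$ and $\sigma^2g^2/\rho<2\alpha_2+2C$.

*Case 2: $\sigma^6r>1$.* At $t_1$ we have $u^2<1/(\sigma^2r)<\sigma^4$. Hence $t_1>1/\sigma^2>2C$, and $t_1$ again satisfies (24).

*Case 3: $\psi'(1)>\alpha_1$.* Let $t_0\in[0,1)$ be the least $t\ge0$ with $\psi'(t)\ge\alpha_1$. Then

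$$\alpha_2-D(t_0)=\alpha_2-t_0\alpha_1+\psi(t_0)\ge H>0.$$

Since $\psi'$ is strictly increasing, any $t$ slightly above $t_0$ satisfies (24).

*Case 4: $\sigma^6r\le1$ and $\psi'(1)\le\alpha_1$.* Take $t=1$. From $H>0$ we get $\alpha_2-D(1)>\alpha_1-\psi'(1)\ge0$. With (23), this proves the first two conditions in (13).

For the third, let $c'$ be the fresh center and put $K(c')=\int P_{c'}(y)L(c,y)\,dy$. Markov's inequality gives

$$\mu_p\le m\,e^{-d\psi'(1)}K(c')\doteq\Theta\,e^{-d\psi(1)}K(c').$$

By Bayes' rule, $K$ is the density of $N(\rho c,\rho(1-\rho^2)I_d)$ relative to $N(0,\rho I_d)$. Hence

$$\frac1d\log\mathbb EK^2=-\frac12\log(1-\rho^4)+\frac{\rho^2r}{1+\rho^2}.$$

The exponential rate of $M\mathbb E\mu_p^2/\Theta^2$ is therefore at most

$$\Big(\alpha_1-C-\frac{g^2}2\Big)-\frac12\left[1+\log\frac{1+\rho^2}{1+\rho}-\frac{\sigma^6r}{(1+\rho)(1+\rho^2)}\right].$$

The first term is negative by (22). The bracket is nonnegative, because $\log x\ge1-1/x$ gives

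$$(1+\rho)(1+\rho^2)\Big(1+\log\frac{1+\rho^2}{1+\rho}\Big)\ge1+\rho^2+2\rho^3\ge\sigma^6r.$$

This proves (13).

For nearby $(|p|^2,b_0)$, keep $t$ and $u$ fixed. The ball $B(p)$ is still a superlevel set of $L(\rho p,\cdot)$, so the same Markov bounds apply. Their exponents vary continuously, and the strict inequalities persist. ∎

### D.2. Deleting the highest-scoring distractors

*Proof of Theorem 5(2).* We choose a constant $\lambda_2$, then a small $\eta$, and then a smaller $\varepsilon$.

*Certifying centers.* Let $\lambda_1=1/\rho$ and $G_i=(\lambda_i-1)^2\rho r/\sigma^2$, so that $G_1=G$. Fix $\lambda_2>\lambda_1$ so close to $\lambda_1$ that $(\lambda_2^2\rho r,G_2)$ is interior to the neighborhood in Lemma 11.

Call $c\in\mathbb R^d$ a *candidate* if $(\lambda_i-1)^2|c|^2/\sigma^2$ is within $\eta$ of $G_i$ for $i=1,2$. Apply Lemma 9 with accuracy $\eta$ at the two levels $G_1+2\eta$ and $G_2-2\eta$. A candidate $c$ is *certified* if $\lambda_1c$ is near at the first level and $\lambda_2c$ is far at the second. We work on the event that both tests are correct everywhere.

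If $c$ is certified, some true center $c'$ satisfies

$$
\begin{aligned}
|c'-c|^2-2(\lambda_1-1)\langle c'-c,c\rangle&\le4\eta,\\
|c'-c|^2-2(\lambda_2-1)\langle c'-c,c\rangle&\ge-4\eta.
\end{aligned}
$$

Eliminating the inner product gives

$$(\lambda_2-\lambda_1)|c'-c|^2\le8\lambda_2\eta.\tag{25}$$

Conversely, a true center $c_a$ that is a candidate is certified unless another center lies within squared distance $\sigma^2G_2$ of $\lambda_2c_a$. Call it *blocked* in that case. By (15), the conditional probability of being blocked, given $c_a$, is exponentially small, uniformly over candidates.

The mask deletes a key $k$ if some certified $c$ satisfies

$$\langle c,k\rangle/\sqrt\rho\ge gv+\sqrt\rho-\eta.\tag{26}$$

This rule does not use $q$.

*The planted key survives.* Let $s\le v$, and put

$$\omega=r-\frac{(gv+\sqrt\rho)^2}{1+v^2}=1-\frac{\rho+2\sqrt\rho\,gv-g^2}{1+v^2}.$$

By Cauchy–Schwarz and (22), $0<\omega<1$. If $\rho\alpha\le\alpha_1$, then $\omega=\sigma^2$; otherwise $g^2=2\alpha_1$. In both cases

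$$\tfrac12(g^2-\log\omega)>\alpha_1.\tag{27}$$

Condition on $k_*$, which satisfies $|k_*|^2\le1+v^2+\eta$ with probability tending to one. Suppose it is deleted. By (25) and (26), some center $\sqrt\rho\,z$ has

$$|z|^2=r+O(\sqrt\eta),\qquad |z^\perp|^2\le\omega+O(\sqrt\eta),$$

where $z^\perp$ is the component orthogonal to $k_*$. For $z\sim N(0,I_d)$, the parallel component is Gaussian and $d|z^\perp|^2$ is an independent chi-square variable. Their joint large-deviation rate is $\frac12(|z|^2-1-\log|z^\perp|^2)$. On the displayed set this is at least $\frac12(g^2-\log\omega)-O(\sqrt\eta)$. By (27) and a union bound over the $M$ centers, the deletion probability tends to zero for small $\eta$.

*The highest-scoring distractors are deleted.* Write a distractor as $k=\sqrt\rho\,z+\sigma\xi$, with center $\sqrt\rho\,z$. The variables $\nu_1=\langle z,q\rangle$ and $\nu_2=\langle\xi,q\rangle$ are independent $N(0,1/d)$. With probability tending to one, every center has $\nu_1\le\sqrt{2\alpha_1}+\varepsilon$. Every distractor with $\langle k,q\rangle\ge v-2\varepsilon$ then has $(\nu_1,\nu_2)$ in

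$$\Omega_\varepsilon=\{\nu_1\le\sqrt{2\alpha_1}+\varepsilon,\ \ \sqrt\rho\,\nu_1+\sigma\nu_2\ge v-2\varepsilon\}.$$

On $\Omega_0$, the strictly convex rate $(\nu_1^2+\nu_2^2)/2$ has minimum $\alpha$, attained only at $(g,\sqrt{2\alpha-g^2})$. The expected number of distractors in $\Omega_\varepsilon$ is therefore at most $e^{o_\varepsilon(1)d}$, where $o_\varepsilon(1)\to0$ as $\varepsilon\downarrow0$. For small $\varepsilon$, the expected number of these outside any fixed neighborhood of the minimizer tends to zero.

The components of $z$ and $\xi$ orthogonal to $q$ are independent of $(\nu_1,\nu_2)$. Their Gram matrix leaves any fixed neighborhood of the identity with exponentially small probability. Choose the two neighborhoods so small that, within them, the center is a candidate and $\langle z,k\rangle\ge gv+\sqrt\rho-\eta$.

The exponential rates for an atypical Gram matrix and for blocking do not depend on $\varepsilon$. For small $\varepsilon$, a first-moment bound excludes both events for all distractors in $\Omega_\varepsilon$. Each of these distractors then has a certified center satisfying (26), and is deleted.

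*Conclusion.* Let $v-\varepsilon<s\le v$. With probability tending to one, the mask keeps $k_*$ and at most $2N$ distractors, and all these distractors have score below $(v-2\varepsilon)d$. Any fixed $\beta>\alpha/\varepsilon$ gives $A_*\to1$. For $s>v$, ordinary attention already retrieves. ∎
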